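# THE WIDTH OF PROPER REPLACEMENT REDUCTION FOR THE COVERING PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A proper replacement for a system of linear inequalities is a shorter system with the same 0-1 solutions. Breuer proposed shortening the constraints of a covering problem by repeatedly replacing two inequalities by one. We ask how many inequalities a step must be allowed to involve if every step shortens the system and a shortest system is to remain reachable.

For covering systems whose solutions can be described by $t$ inequalities, the worst-case answer lies between $t/9-2$ and $8t$. The upper bound is independent of the numbers of variables and of original constraints. Pairs suffice when $t=1$, but there are systems in $n$ variables with $t=2$ for which every sequence of pairings leaves $2^{n-O(\sqrt n\log n)}$ inequalities. The results concern the existence of reductions, not the cost of finding them.

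## THE REPLACEMENT PROBLEM

A *covering system* $\alpha$ has the form

$$\sum_{j=1}^n a_{ij}P_j\ge 1,\qquad i=1,\dots,m,\tag{1}$$

where $a_{ij},P_j\in\{0,1\}$. We assume that the supports of the rows are nonempty and that none contains another.

Systems are regarded as lists, with repetitions allowed, and $\|\delta\|$ is the number of inequalities in $\delta$. Following Breuer [1], a system $\delta$ with real coefficients is a *proper replacement* (P.R.) for a system $\beta$ if the two have the same 0-1 solutions and $\|\delta\|<\|\beta\|$. The least number of inequalities having the same 0-1 solutions as $\alpha$ is its *threshold number* $t(\alpha)$.

A *step of width $k$* selects $k$ inequalities of the current system and substitutes a P.R. for them. The other inequalities may not be used to justify the step. Let $p_k(\alpha)$ be the least size of a system reachable from $\alpha$ by steps of width at most $k$.

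Breuer's pair-wise procedure, supplied with a complete table of replacements, is the case $k=2$. He observed that its outcome depends on the pairs chosen. This raises two questions. Does the best choice of pairs give a shortest system? If not, how wide must the steps be?

Let $W(t)$ be the least $k$ such that $p_k(\alpha)=t(\alpha)$ for every covering system with $t(\alpha)\le t$. It is not evident that $W(t)$ is finite, since $m$ can be exponential in $n$ even for $t=1$. Our main result is

$$\frac t9-2\le W(t)<8t.\tag{2}$$

More generally, every P.R. $\delta$ for a covering system can be reached by steps of width less than $8\|\delta\|$ (Theorem 9). Narrower steps can miss the optimum by a great deal. Pairs can leave $2^{n-O(\sqrt n\log n)}$ inequalities when two suffice (Theorem 4). For fixed $0<\epsilon<1$ and arbitrarily large $t$, steps of width at most $t^{1-\epsilon}$ can leave $2^{t^{\epsilon/3}}$ inequalities when $t$ suffice (Theorem 7).

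The size of a shortest system was studied by Jeroslow [2], Chvátal and Hammer [3], Hammer, Ibaraki and Peled [4], and Zuev and Trishin [5]. Computing it is NP-hard [3]. That quantity does not depend on how the short system is obtained.

Local inference between inequalities is studied in proof complexity. In semantic cutting planes (see Filmus, Hrubeš and Lauria [6]), one may infer any inequality implied on 0-1 vectors by a few earlier ones. Galesi, Pudlák and Thapen [7] showed that cutting planes refutations need to keep only five inequalities in memory. Such derivations may be arbitrarily long, whereas a reduction must pay for each step by losing an inequality. Theorem 10 shows that this requirement is what makes wide steps necessary. We know of no earlier bound on $W(t)$.

## A. SYSTEM PROPERTIES

**Definitions:**

1. A 0-1 vector is identified with a subset $x$ of the set $V$ of variables. We write $x+j$ and $x-j$ for $x\cup\{j\}$ and $x\setminus\{j\}$, and $\underline x$ for the vector itself. For weights $w$, put $w(x)=\sum_{j\in x}w(j)$.

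2. The *cut* of an inequality is the family of sets violating it. Thus the cuts are the families $\{w\le\tau\}=\{x:w(x)\le\tau\}$. We treat systems as lists of cuts. Two systems have the same solutions exactly when their cuts have the same union.

3. Let $\langle b\rangle$ be the family of all subsets of $b$. These sets are said to lie *under* $b$. The cut of a row of (1) is $\langle b\rangle$, where $b$ is the complement of its support. We call $b$ the *top* of the row. The tops are the maximal non-solutions of (1).

4. Weights are *generic* if they are positive and distinct sets have distinct weights.

A cut $X$ on $V-j$ extends to $V$ in two ways. Giving $j$ a large weight produces the same family $X$. Giving $j$ weight zero produces $X^*=\{x\subseteq V:x-j\in X\}$. Both extensions preserve unions, and hence carry steps to steps.

The following two facts are essentially Theorems 11 and 3 of [1].

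**Theorem 1:** The downward closure of a cut is a cut, and can be written with generic weights.

**Proof:** Let the cut be $\{w\le\tau\}$, and let $J$ be the set of variables of negative weight. A set $x$ is in the closure exactly when $w(x\cup J)\le\tau$. This is an inequality with nonnegative weights. Raise its threshold slightly so that no set attains it, and then perturb the weights upward. ∎

The non-solutions of (1) form a downward closed family. Hence any system with the same solutions as (1) can be converted into one of the same size with generic weights.

**Theorem 2:** If $\underline a+\underline b=\underline x+\underline x'$, then every cut containing $a$ and $b$ contains $x$ or $x'$.

**Proof:** We have $w(x)+w(x')=w(a)+w(b)\le2\tau$. ∎

Two tops $a,b$ of a covering system are *in conflict* if $\underline a+\underline b=\underline x+\underline x'$ for two solutions $x,x'$ of that system. By Theorem 2, a system with $q$ tops pairwise in conflict has threshold number at least $q$.

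## B. PAIR-WISE REDUCTION

The first result uses the familiar expansion of a threshold function about its heaviest variable (see [8]).

**Theorem 3:** If $t(\alpha)=1$, then $p_2(\alpha)=1$.

**Proof:** We show by induction on $|V|$ that, for any nonempty cut $H$ with generic weights, the list of cuts $\langle b\rangle$ with $b$ maximal in $H$ reduces pair-wise to $H$. We may assume that $H$ has at least two maximal members, so that $V\notin H$. Let $j$ be the heaviest variable, and put

$$H_0=\{x\subseteq V-j:x\in H\},\qquad H_1=\{x\subseteq V-j:x+j\in H\}.$$

The maximal members of $H$ containing $j$ are the sets $x+j$ with $x$ maximal in $H_1$. The others are exactly the maximal members of $H_0$. Indeed, if $x$ were maximal in $H_0$ and $x+j\in H$, there would be a variable $i\notin x+j$. Since $i$ is lighter than $j$, we would have $x+i\in H_0$, a contradiction.

By induction the first group, if nonempty, reduces to $H_1^*$, and the second reduces to $H_0$. The union of these two cuts is $H$. ∎

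**Example:** The first example of Section D of [1] has row supports $35,13,24,45,14,15$, and is reduced there to three inequalities. Rows $13,14,15$ combine in two steps, and rows $35,45$ in one, to give

$$3P_1+P_3+P_4+P_5\ge3,\qquad P_3+P_4+2P_5\ge2.$$

This pair has the P.R. $2P_1+P_3+P_4+2P_5\ge4$. Together with $P_2+P_4\ge1$, it gives a system of two inequalities.

Theorem 3 has no analogue for $t=2$. Since always $m\le2^n$, the leading term of the exponent in the next theorem is best possible.

**Theorem 4:** For all large $n$ there is a covering system $\alpha$ in $n$ variables with

$$t(\alpha)=2,\qquad p_2(\alpha)\ge2^{\,n-O(\sqrt n\log n)}.$$

**Proof:** Let $r$ be the largest integer with $r^2+6r\le n$, and put $N=r^2=n-O(\sqrt n)$. The variables are the integers in $X=\{N+1,\dots,2N\}$ and a further set $Z$ of size $n-N\ge6r$. For $x\subseteq X$, let $v(x)$ be the sum of its elements. Choose an integer $\theta$ for which the family $B=\{b\subseteq X:v(b)=\theta\}$ satisfies

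$$|B|\ge 2^N/(2N^2+1).\tag{3}$$

Let $D$ consist of the sets $x\cup z$, with $x\subseteq X$ and $z\subseteq Z$, such that

$$\bigl(z=\emptyset\ \text{ and }\ v(x)\le\theta\bigr)\qquad\text{or}\qquad |z|\le3(\theta-v(x))-2.\tag{4}$$

This is a union of two downward closed cuts. Let $\alpha$ have the maximal members of $D$ as its tops. Then $t(\alpha)\le2$.

A cut $T$ obtained by pair-wise reduction is a union of cuts of original rows. Hence *every maximal member of $T$ is maximal in $D$*. Write $T$ with generic weights $\omega$. Divide $X$ into $r$ blocks of $r$ consecutive integers. An *inversion* of $b$ is a pair $j\in b$, $i\notin b$ in the same block with $\omega(i)<\omega(j)$.

We claim that no $b\in B\cap T$ has inversions $(j_1,i_1)$ and $(j_2,i_2)$ in different blocks. Suppose it does. Then $T$ contains

$$x_1=b-j_1+i_1,\qquad x_2=b-j_2+i_2,\qquad x=b-j_1-j_2+i_1+i_2.$$

Put $\gamma_\ell=j_\ell-i_\ell$. Since $x_\ell\in D$, we have $v(x_\ell)\le\theta$, and so $1\le\gamma_\ell<r$.

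Take a maximal member of $T$ containing $x$. It contains no further element of $X$, because $\theta-v(x)=\gamma_1+\gamma_2<N+1$. Being maximal in $D$, it is therefore $x\cup z$ with $|z|=3(\gamma_1+\gamma_2)-2$. Split $z$ into parts $z_1,z_2$ with $|z_\ell|=3\gamma_\ell-1$. By (4), neither $x_1\cup z_1$ nor $x_2\cup z_2$ is in $D$. But the vectors of these two sets have the same sum as those of $b$ and $x\cup z$, which are in $T$. This contradicts Theorem 2 and proves the claim.

In a block with no inversion, $b$ is one of the $r+1$ initial segments of the order given by $\omega$. Consequently

$$|B\cap T|\le r\,2^r(r+1)^{r-1}=2^{O(\sqrt n\log n)}.$$

The cuts of any reachable system cover $B$, so (3) gives the stated bound. Finally, $t(\alpha)\ne1$ by Theorem 3. ∎

## C. REDUCTION OF LIMITED WIDTH (THEORY)

With steps of width three or more, the cuts obtained need not be unions of cuts of original rows. Our lower bounds therefore rest on a different observation: a few narrow steps can involve only a small part of the system.

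**Theorem 5:** Suppose that every subsystem $\alpha'$ of $\alpha$ with at most $k(h+1)$ rows has $t(\alpha')\ge\|\alpha'\|-h$. Then $p_k(\alpha)\ge\|\alpha\|-h$.

**Proof:** Otherwise some sequence of at most $h+1$ steps of width at most $k$ shortens $\alpha$ by more than $h$. Let $\alpha'$ consist of the original rows taking part in these steps. Then $\|\alpha'\|\le k(h+1)$, and the same steps shorten $\alpha'$ by more than $h$. This is a contradiction. ∎

The next two constructions have a common framework.

**Definitions:** Take $2s$ disjoint pairs of variables $E_i^0,E_i^1$, $i=1,\dots,s$, with union $E$. For $y\in\{0,1\}^s$ put $E(y)=\bigcup_iE_i^{y_i}$. Let $F$ be a further set of variables, and put $V_0=E\cup F$. The systems will have three kinds of tops.

1. The *guards* are the $4s$ sets $V_0\setminus\{j,j'\}$ with $j\in E_i^0$ and $j'\in E_i^1$ for some $i$.
2. An *obstacle* consists of a subset of $V_0$, called its *base*, and two new variables belonging to no other top.
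3. A *marked set* has the form $E(y)\cup f$ with $f\subseteq F$.

We use three properties.

(a) A subset of $V_0$ lies under no guard exactly when it contains some $E(y)$. This is immediate from the definition.

(b) For any affine function $\varphi(y,f)$ there is a cut whose members lying under no guard are exactly the sets $E(y)\cup f$ with $\varphi(y,f)\le0$. To see this, read $y_i$ as the indicator of one fixed element of $E_i^1$. For large $M$, the required cut is

$$M\bigl(|x\cap E|-2s\bigr)+M^2|x\setminus V_0|+\varphi\le0.$$

(c) An obstacle $c$ is in conflict with every top $b$ having $|b\setminus c|\ge2$, in any subsystem containing both. Indeed, let $u$ be a new variable of $c$ and let $j\in b\setminus c$. Each of $c-u+j$ and $b-j+u$ contains a new variable of $c$ and a variable outside $c$. Hence both are solutions.

In both constructions, every marked set has at least two elements outside every obstacle. Every marked set and every base contains some $E(y)$ and omits at least four elements of $E$. No marked set contains another. It follows that the proposed tops are pairwise incomparable, and so define a covering system. It also follows from (c) that, for any subsystem $\alpha'$,

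$$\text{if the marked sets of }\alpha'\text{ are pairwise in conflict in }\alpha',\text{ then }t(\alpha')\ge\|\alpha'\|-4s.\tag{5}$$

**Theorem 6:** For every $k\ge2$ there is a covering system with $t(\alpha)\le9k+19$ and $p_k(\alpha)>t(\alpha)$.

**Proof:** Take $s=2$ and $q=9k+1$. Let $F=Z\cup L$, where $Z=\{z_1,\dots,z_q\}$ and $L$ is the union of nine further disjoint pairs $L_1,\dots,L_9$. The marked sets are

$$a_\mu=E(11)\cup Z\cup L_\mu,\qquad b_\mu=E(00)\cup L_\mu\qquad(\mu=1,\dots,9).$$

The obstacle $c_0$ has base $E(01)\cup L$. For $\ell=1,\dots,q$, the obstacle $c_\ell$ has base $E(10)\cup(Z-z_\ell)\cup L$. Counting the eight guards, there are $m=q+27$ rows.

For each $\mu$, apply (b) to

$$\varphi=|f\cap Z|+(q+1)\,|f\cap(L\setminus L_\mu)|-\bigl(q-\tfrac12\bigr)y_1-\tfrac12y_2.$$

The resulting cut contains $a_\mu$ and $b_\mu$. It contains no solution: for $y=00,01,10,11$, a set $E(y)\cup f$ with $\varphi\le0$ lies under $b_\mu$, $c_0$, some $c_\ell$, and $a_\mu$, respectively. These nine cuts can take the place of the eighteen marked rows. Hence $t(\alpha)\le m-9=9k+19$.

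Now let $\alpha'$ have at most $9k$ rows. It omits some $c_\ell$ with $\ell\ge1$. The sets

$$E(10)\cup(Z-z_\ell)\cup L_\mu,\qquad E(01)\cup\{z_\ell\}\cup L_\mu$$

are then solutions of $\alpha'$. They put $a_\mu$ and $b_\mu$ in conflict whenever both are present.

For two marked sets with different indices $\mu,\nu$, exchange one element of $L_\mu$ with one of $L_\nu$. The resulting sets lie under no marked set. Each contains $E(00)$ or $E(11)$, and so lies under no guard or obstacle. Thus these two marked sets are also in conflict.

By (5) and Theorem 5 with $h=8$, we have $p_k(\alpha)\ge m-8>t(\alpha)$. ∎

**Theorem 7:** For every fixed $0<\epsilon<1$ there are covering systems with arbitrarily large $t=t(\alpha)$ such that

$$p_k(\alpha)\ge2^{\,t^{\epsilon/3}}\qquad\text{for all }k\le t^{1-\epsilon}.$$

**Proof:** Take $F=\emptyset$ and $s=dr$ with $r\ge4$. Divide the indices $1,\dots,s$ into $d$ blocks of size $r$. The marked sets are the $2^d$ sets $E(y)$ with $y$ constant on every block.

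For each block and each nonconstant 0-1 pattern $\pi$ on it, take one obstacle. Its base consists of the pairs $E_i^{\pi_i}$ for $i$ in the block, and both pairs $E_i^0,E_i^1$ for every other $i$.

Every $E(y)$ is marked or lies under an obstacle. By (b) with $\varphi=0$, one cut can take the place of all the marked rows. Since the obstacles are pairwise in conflict,

$$d(2^r-2)\le t\le d(2^r-2)+4dr+1\le d\,2^{r+1}.\tag{6}$$

Let $\alpha'$ have at most $2^{r-1}-2$ rows. Each block has $2^{r-1}-1$ complementary pairs of nonconstant patterns. So each block has a pair $\pi,\bar\pi$ neither of whose obstacles is in $\alpha'$.

Given distinct marked sets $E(y),E(y')$, change $y$ to $\pi$ and $y'$ to $\bar\pi$ on every block where they differ. This preserves the sum of the two vectors and produces two solutions of $\alpha'$. Hence (5) applies, and Theorem 5 gives

$$p_k(\alpha)\ge\|\alpha\|-4dr\ge2^d\qquad\text{whenever}\qquad k(4dr+1)\le2^{r-1}-2.\tag{7}$$

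Put $d=\lceil2^{\epsilon r/2}\rceil$ and let $r$ grow. By (6), $t=\Theta(2^{(1+\epsilon/2)r})$. Therefore

$$t^{1-\epsilon}(4dr+1)=O\bigl(r\,2^{(1-\epsilon^2/2)r}\bigr),\qquad t^{\epsilon/3}=o(d).$$

For large $r$ the result follows from (7). ∎

## D. REDUCTION OF LIMITED WIDTH (SYNTHESIS)

We now construct a reduction leading to a prescribed P.R. Two elementary devices are used: splitting the tops according to one variable, and testing maximality with the lightest variable of each inequality. Related devices appear in the enumeration methods of Peled and Simeone [9] and of Boros et al. [10]. The new difficulty is that every auxiliary inequality must be introduced by a step that shortens the system.

It is convenient to describe a step by the cuts it *deletes*, the smaller number of cuts it *inserts*, and some retained cuts, called *witnesses*. The deleted cuts and the witnesses must have the same union as the inserted cuts and the witnesses. The width is the number of deleted cuts plus the number of witnesses. A step remains valid if a witness is replaced by a retained cut containing it.

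The statement to be proved by induction allows $t$ fixed cuts to serve as witnesses.

**Theorem 8:** Let $t\ge1$. For $g=1,\dots,t$, let $w_g$ be generic weights on $V$, let $\sigma_g\le\tau_g$, and put

$$H_g=\{w_g\le\tau_g\},\quad K_g=\{w_g\le\sigma_g\},\quad D=\bigcup_gH_g,\quad K=\bigcup_gK_g.$$

Let $R$ be the family of maximal members of $D$ that are not in $K$, and suppose $|R|\ge t+1$. Then the list

$$K_1,\dots,K_t;\qquad\langle b\rangle\quad(b\in R)\tag{8}$$

can be reduced to $K_1,\dots,K_t$ and exactly $t+1$ other cuts, by steps of width less than $8t$ that delete none of the $K_g$.

**Proof:** The union of (8) is $D$, and steps preserve this union. Whenever the number of cuts besides the $K_g$ is between $t+2$ and $2t+1$, we can finish by a *closing step*. This step deletes those cuts and inserts $H_1,\dots,H_t$ and a second copy of $H_1$, with the $K_g$ as witnesses. Its width is at most $3t+1<8t$.

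We use induction on $|V|$. The case $V=\emptyset$ is vacuous.

**Case 1. Some variable $j$ belongs to more than $t$ members of $R$.**

Let $R_1$ consist of these members, and put $R_0=R\setminus R_1$.

First consider the problem on $V-j$ with thresholds $\tau_g-w_g(j)$ and $\sigma_g-w_g(j)$, and denote its data by primes. A set $x$ is maximal in $D'$ exactly when $x+j$ is maximal in $D$. It is in $K'$ exactly when $x+j\in K$. Hence $R'=\{b-j:b\in R_1\}$.

Apply the induction hypothesis and extend all cuts by $X\mapsto X^*$. This takes $\langle b-j\rangle$ to $\langle b\rangle$. Since $(K_g')^*\subseteq K_g$, the cut $K_g$ can serve as a witness in place of $(K_g')^*$. Thus, without any increase in width, the rows of $R_1$ are reduced to cuts $X_1,\dots,X_{t+1}$ satisfying

$$K\cup\bigcup_iX_i=K\cup\bigcup_gG_g,\qquad\text{where }G_g=(H_g')^*=\{x:x+j\in H_g\}.\tag{9}$$

If $R_0$ is empty, we are done. If $1\le|R_0|\le t$, a closing step finishes.

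Suppose $|R_0|\ge t+1$. By (9), a step of width $2t+1$ replaces the $X_i$ by $G_1,\dots,G_t$. Now consider the problem on $V-j$ with thresholds

$$\tau_g''=\tau_g,\qquad\sigma_g''=\max\{\sigma_g,\ \tau_g-w_g(j)\}.$$

Here $D''$ consists of the members of $D$ avoiding $j$. A set $x\subseteq V-j$ is in $K''$ exactly when $x\in K$ or $x+j\in D$. It follows that $R''=R_0$.

Each $K_g''$ is contained in a *single* cut of the current list, namely $K_g$ or $G_g$. Apply the induction hypothesis, extend all cuts by giving $j$ a large weight, and use that containing cut as a witness in place of $K_g''$. Again the width does not increase. The rows of $R_0$ are reduced to $t+1$ cuts. There are now $2t+1$ cuts besides the $K_g$, and a closing step finishes.

**Case 2. Every variable belongs to at most $t$ members of $R$.**

The members of $R$ are nonempty, since $|R|\ge2$. Assign each $b\in R$ to one index $g$ with $b\in H_g$. Call $g$ *large* if at least three sets are assigned to it, and *small* otherwise.

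Every step in the two phases below shortens the list by exactly one. We stop as soon as exactly $t+1$ cuts remain besides the $K_g$.

*First phase.* Treat each large $g$ in turn. Let $i$ be the lightest variable for $w_g$, and put $\rho=\tau_g-w_g(i)\ge0$. Choose three sets $b_1,b_2,b_3$ assigned to $g$, with union $B$. Delete their three rows and insert the two cuts

$$S_g=\{w_g\le\rho\},\qquad T_g=H_g\cap\langle B\rangle.$$

The family $T_g$ is a cut, as is seen by giving large weights to the variables outside $B$. It contains the three deleted cuts. We must find witnesses for the opposite inclusion.

Choose $j_\ell\in b_\ell$ and put $B'=B\setminus\{j_1,j_2,j_3\}$. Then

$$w_g(B')\le\sum_{\ell=1}^3w_g(b_\ell-j_\ell)\le3\rho.$$

Let $C$ consist of those $c\in R$ that contain one of $i,j_1,j_2,j_3$, or that satisfy $w_g(c\cap B')>\rho$. At most $4t$ sets are of the first kind. Fewer than $3t$ are of the second kind, because the hypothesis of Case 2 gives

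$$\sum_{c\in R}w_g(c\cap B')\le t\,w_g(B')\le3t\rho.$$

Thus $|C|<7t$, and $C$ includes $b_1,b_2,b_3$. We claim that

$$S_g\cup T_g\subseteq K\cup\bigcup_{c\in C}\langle c\rangle.\tag{10}$$

Let $x\notin K$, so that every maximal member of $D$ containing $x$ is in $R$. If $x\in S_g$, then $x+i\in H_g$. Hence $x$ lies under a member of $R$ containing $i$, and that member is in $C$.

If $x\in T_g\setminus S_g$, take any $c\in R$ containing $x$. Either $x$ contains some $j_\ell$, or $x\subseteq B'$ and $w_g(c\cap B')\ge w_g(x)>\rho$. In both cases $c\in C$. This proves (10).

As witnesses take $K_1,\dots,K_t$ and, for each $c\in C$ other than $b_1,b_2,b_3$, one current cut containing $\langle c\rangle$. This cut is either $\langle c\rangle$ itself or an earlier $T_h$. By (10) the step is valid, and its width is at most $t+|C|<8t$.

*Second phase.* Let the *core* consist of all the $K_g$, the cuts $S_g,T_g$ for large $g$, and the rows assigned to small indices. It has at most $3t$ cuts. Call the other remaining rows, and their tops, *loose*. Then

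$$\text{every member of }D\text{ that is not a loose top lies in a core cut.}\tag{11}$$

This is clear for maximal members. Any other $x\in D$ is a proper subset of a maximal member $c$. If $c\in K$, or if $c$ is assigned to a small index, then $x$ is in a core cut. If $c$ is assigned to a large index $g$, then $w_g(x)\le\tau_g-\min_iw_g(i)$, and so $x\in S_g$.

While a loose row remains, choose a large $g$ such that $H_g$ contains a loose top. Among all loose tops in $H_g$, let $b$ have the least weight $w_g(b)$. Delete $S_g$ and $\langle b\rangle$, and insert as the new $S_g$ the family

$$S_g\cup\{w_g\le w_g(b)\}.$$

This is again a cut with weights $w_g$, and it contains both deleted cuts. Any newly included set other than $b$ belongs to $H_g$ and, by genericity, is strictly lighter than $b$. It is therefore not a loose top, and by (11) it lies in a core cut.

Hence the step is valid with the rest of the core as witnesses. Its width is at most $3t+1$, and it preserves (11).

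When no loose row remains, there are at most $2t$ cuts besides the $K_g$. If we have not already stopped, a closing step finishes. ∎

**Theorem 9:** Every P.R. $\delta$ for a covering system $\alpha$ can be reached from $\alpha$ by steps of width less than $8\|\delta\|$.

**Proof:** Put $t=\|\delta\|$, and let $H_1,\dots,H_t$ be the downward closures of the cuts of $\delta$. By Theorem 1 they are cuts with generic weights. Their union is the family of non-solutions of $\alpha$.

Apply Theorem 8 with every $\sigma_g$ sufficiently negative. The $K_g$ are empty and can be omitted, and (8) is then the system $\alpha$. We reach a system of $t+1$ inequalities. One further step, of width $t+1$, replaces it by $\delta$. ∎

**Corollary:** The bounds (2) hold for every $t\ge1$.

**Proof:** If $\alpha$ is not already shortest, apply Theorem 9 to a shortest P.R. This gives the upper bound. For $t\ge37$, Theorem 6 with $k=\lfloor(t-19)/9\rfloor$ gives $W(t)\ge k+1\ge t/9-2$. For smaller $t$, the lower bound follows from $W(t)\ge2$. ∎

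Finally, wide steps are needed only because every step must shorten the system. Call it an *exchange* when two inequalities are replaced by two with the same solutions. The next proof enlarges a cut one point at a time, an idea also used in [7].

**Theorem 10:** From every covering system, a shortest system can be reached by exchanges and steps of width two.

**Proof:** Let $H_g=\{w_g\le\tau_g\}$, $g=1,\dots,t$, be a shortest system with generic weights. By minimality, each $H_g$ contains a top $b_g$ lying in no other $H_h$. As $\lambda$ decreases from a large value to zero, the cut

$$\{x:w_g(x)+\lambda|x\setminus b_g|\le\tau_g\}$$

grows from $\langle b_g\rangle$ to $H_g$. After a slight increase of $\tau_g$ that leaves $H_g$ unchanged, the values $\lambda=(\tau_g-w_g(x))/|x\setminus b_g|$ at which new sets enter are distinct.

Each entering set is a non-solution, and so already lies in some other cut of the system. With that cut as witness, the enlargement is an exchange. In this way we turn each $\langle b_g\rangle$ into $H_g$. Every remaining row is then contained in some $H_g$, and is deleted by a step of width two. ∎

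The construction in Theorem 9 takes $\delta$ as given, so it is not an efficient method for computing $t(\alpha)$. We have not determined the best constants in (2), nor whether $p_3(\alpha)$ is bounded by a function of $t(\alpha)$.
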